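# What Ranking Forests Compute in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The RANKING FOREST algorithm merges randomized ranking trees through a Kendall median. Its existing theory shows that this step preserves consistency, but not why it improves accuracy. This paper identifies the rule that the forest outputs when the signal is spread over many features. We first prove, for any distribution, that the median follows the mean rank up to an error controlled by one eigenvalue of the ensemble. We then study greedy trees grown on binned features and small bootstrap samples. Under weak dependence conditions, and whatever the fixed depth of the trees, the forest asymptotically ranks like the linearized naive Bayes score. For conditionally independent features and a sample size proportional to the dimension, we compute its limiting AUC and show that it is minimax optimal, constant included.

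**Index Terms**—Bipartite ranking, AUC, ranking trees, Kendall median, bagging, feature randomization, high dimension, minimax optimality.

## 1 INTRODUCTION

RANDOM FOREST [1] was carried over to bipartite ranking by Clémençon [2], see also [3]. Ranking trees are grown by TREERANK [4] on bootstrap samples and random subsets of features, and are merged by a median for the Kendall distance. In one simulation of [2], the AUC rises from 0.605 for a tree to about 0.75 for the forest, the optimum being 0.773. The theory in [2] shows that a median of consistent rules is consistent. Explaining the gain is left there as an open problem.

For regression, forests are known to beat their trees when the partitions ignore the data [5], [6], or follow population splitting rules [7]. A minimax rate has been obtained for oracle splits, under a spectral assumption on their quality [8]. The high-dimensional guarantees of [9], [10] allow empirical splits, but pass from each tree to the forest by convexity. They do not help when the signal is spread over $q$ weak features, because a tree that reads few features is then close to chance. This bottleneck is proved in [11] for Gaussian data and a fixed sample size, together with the failure of forests of bounded size.

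Our aim is to determine what a large forest does in this regime. There are three results.

1. For any distribution and any base algorithm, the Kendall median is close to the mean rank when the trees share little information (Theorem 3.1). For conditionally independent features, a sharp bound on the gain from aggregation follows (Theorem 3.2).
2. A forest of greedy trees, with empirical splits and small bootstrap samples, ranks like an explicit additive score (Theorem 4.1). This covers correlated Gaussian features, and independent features with arbitrary interactions in the regression function.
3. For conditionally independent features and $n/q\to\alpha$, this forest attains the exact minimax AUC over binned models, for every $\alpha$ (Theorem 4.2).

We know of no published result giving the exact minimax constant for a forest of greedy trees.

Several ideas are borrowed. That bagging smooths a rule and brings out its linear part goes back to [12], [13]. Kernel matrices become linear in high dimension in a similar way [14]. The performance of naive Bayes itself, including the accumulation of noise, is classical [15], [16]. Theorem 3.2 is related to the strength and correlation analyses of [1], [17]. The proof of Theorem 3.1 combines the separation of a vote into a score and a cyclic part [18] with the dyadic treatment of triangular truncation [19].

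Section 2 fixes the notation, the algorithm and the assumptions. Section 3 deals with aggregation in general, and Section 4 states the main results. Section 5 discusses their scope. Proofs are given in the Appendix.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Bipartite Ranking and Kendall Medians

Let $(X,Y)$ take values in $\mathbb R^q\times\{-1,+1\}$, with $p=\mathbb P\{Y=1\}\in(0,1)$. We write $G$ and $H$ for the positive and negative class distributions, $\mu=pG+(1-p)H$, and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. Let $X'$ be an independent copy of $X$, and $\Phi$ the standard normal distribution function. For a scoring function $s$, put $\sigma_s(x,x')=\operatorname{sgn}(s(x)-s(x'))$. The AUC and the probabilistic Kendall distance are
$$\mathrm{AUC}(s)=\tfrac12+\tfrac12\iint\sigma_s\,dG\,dH,\qquad d_\tau(s,s')=\tfrac12\,\mathbb E|\sigma_s-\sigma_{s'}|(X,X').$$

We measure how far $s$ is from ranking like a given function $F$ by
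$$\mathcal L(s,F)=\mathbb E\big[(F(X)-F(X'))\,(\sigma_F-\sigma_s)(X,X')\big]\ge0 .$$
For instance, $\mathcal L(s,\eta)=4p(1-p)(\mathrm{AUC}^*-\mathrm{AUC}(s))$, where $\mathrm{AUC}^*$ is the optimal AUC. The quantity $\mathcal L$ is positively homogeneous in $F$ and unaffected by adding a constant to $F$. The definitions give, for $t>0$,
$$\mathcal L(s,F)\le\mathcal L(s,F')+4\|F-F'\|_{L^1(\mu)},\tag{1}$$
$$2p(1-p)|\mathrm{AUC}(s)-\mathrm{AUC}(F)|\le d_\tau(s,F)\le\mathbb P\{|F(X)-F(X')|\le t\}+\mathcal L(s,F)/t.\tag{2}$$

The training sample consists of $n$ independent copies of $(X,Y)$. Given this sample, let $S_1,\dots,S_B$ be independent copies of a random scoring function $S$ with finitely many values. Their level sets generate a finite partition. A *median* $\bar s$ is any minimizer of $\sum_bd_\tau(s,S_b)$ among the strict orderings of the cells of this partition. Remark 1 explains why ties between cells are excluded.

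### 2.2 The Algorithm

Section 4 concerns the following form of RANKING FOREST. The integers $K\ge2$, $D,L,q_1\ge1$ and $q_0\ge L$ are fixed. The choice $q_0=q$ is also allowed.

1. **Binning.** Each feature is cut into $K$ bins at its empirical quantiles.
2. **Resampling.** Each ranking tree has depth $D$ and is grown on $n^*$ observations drawn with replacement.
3. **Splitting.** At each node of the ranking tree, a pool of $q_0$ features is drawn and a *split tree* of depth $L$ is grown.
   - At each node of the split tree, $q_1$ candidates are drawn among the pool features not yet used on the branch (all of them, if fewer remain).
   - That node is cut into the $K$ bins of the candidate with the largest Gini decrease. Ties are broken at random.
   - The leaves whose proportion of positives exceeds that of the ranking node form its higher-ranked child. The other leaves form the other child.
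4. **Aggregation.** A median $\bar s$ of $B$ such trees is returned.

The two draws in Step 3 correspond to the schemes $\mathcal{FR}_1$ and $\mathcal{FR}_2$ of [2]. For $K=2$, split trees are CART trees on binary features.

The median involves $\mu$, as in Theorem 4.1 of [2]. We also consider the *mean rank*
$$\bar r(x)=\frac1B\sum_{b}\int\sigma_{S_b}(x,x')\,U(dx'),$$
where $U$ makes the bins independent and equally likely. It is computed from the training sample alone.

### 2.3 Many Weak Features

We consider a sequence of distributions with $q\to\infty$ and $p$ fixed. The marginals of $\mu$ are assumed continuous. After increasing transformations, they are uniform on $[0,1]$. Let $\ell_j$ be the density of the marginal $G_j-H_j$. Then $G_j$ and $H_j$ have densities $1+(1-p)\ell_j$ and $1-p\ell_j$. Unmarked norms are $L^2$ norms.

Let $J$ be a uniformly random set of $k$ features, and let $G_J,H_J$ be the corresponding marginals. For a distribution $\nu$, define
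$$\theta_k(\nu)=\sup_f\frac{\mathbb E_J\operatorname{Var}_\nu(\mathbb E_\nu[f\mid X_J])}{\operatorname{Var}_\nu f}.$$
The assumptions below are required for each fixed $k$.

- **(H1)** Each feature is weak: $\sum_j\|\ell_j\|_4^4=O(1/q)$.
- **(H2)** The features are weakly dependent: $\theta_k(\mu)=O(1/q)$.
- **(H3)** On a typical $k$-tuple, the classes differ mainly through their marginals:
$$\mathbb E_J\|G_J-H_J\|_{TV}^4=O(q^{-2}),\qquad \mathbb E_J\Big\|G_J-H_J-\sum_{j\in J}\ell_j(x_j)\,dx_J\Big\|_{TV}^2=o(1/q).$$

Condition (H1) implies $\sum_j\|\ell_j\|^2=O(1)$ and $\max_j\|\ell_j\|\to0$. Condition (H2) is akin to spectral independence [20].

**Proposition 2.1** (EXAMPLES.) *All three assumptions hold in each of the following cases.*

*(a) The features are independent given $Y$, and (H1) holds. Here $\theta_k(\mu)\le Ck/q$ for all $k$.*

*(b) The features are independent, and $\eta$ is any regression function satisfying (H1).*

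*(c) The classes are Gaussian with a common covariance matrix, of unit diagonal and bounded condition number. Their means differ by $O(q^{-1/2})$, uniformly over the coordinates.*

## 3 AGGREGATION OF WEAK RANKINGS

In this section the base algorithm is arbitrary. Conditionally on the training sample, set
$$r(x)=\mathbb E\,\sigma_S(x,X'),\qquad\Delta=\mathbb E\,\mathrm{AUC}(S)-\tfrac12,\qquad\theta=\|\mathbb EP_S\|_{op}.$$
Here $P_S$ is the orthogonal projection of $L^2(\mu)$ onto the centered functions of $S(X)$. Thus $\theta$ is the top of the nontrivial spectrum of the forest's proximity operator.

We say that $S$ *draws $k$ features* if it depends only on $X_J$, for a uniformly distributed $k$-set $J$. In that case $\theta\le\theta_k(\mu)$. Both randomization schemes have this property, with $k$ a bound on the total number of features drawn.

**Theorem 3.1** (MEDIAN AND MEAN RANK.) *For every distribution of $(X,Y)$, we have $\int r\,d(G-H)=2\Delta$ and $\operatorname{Var}_\mu r\le\theta/3$. Every median satisfies*
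$$\mathbb E\,\mathcal L(\bar s,r)\le2\theta\log_2(16/\theta)+2B^{-1/2},$$
*the expectation being over the $B$ trees.*

The spread of $r$ can be of order $\sqrt\theta$, whereas cycles in the vote contribute only $\theta\log(1/\theta)$. This gap lets us analyze the median without computing it.

**Remark 1** (ON TIES.) If cells may be tied, as in [2], the exact minimizer degenerates when $\theta$ is small. Suppose that the trees have at most $N$ leaves. Let $w=\mathbb E\sigma_S$ and $t(x,x')=\mathbb P\{S(x)=S(x')\}$. The expected distance from $s$ to $S$ exceeds that from a constant rule to $S$ by
$$\tfrac12\,\mathbb E[\mathbb I\{\sigma_s\ne0\}(t-\sigma_sw)].$$
The mean of $t$ is at least $1/N$. Lemma A.1(i), applied to pairs, bounds the variances of $t$ and $w$ by $\theta$, because $P_S\otimes P_S\le P_S\otimes I$. So the unrestricted minimizer separates an expected fraction at most $2N(\sqrt\theta+B^{-1/2})$ of the pairs.

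**Theorem 3.2** (AMPLIFICATION.) *In case (a), let $S$ draw $k$ features, where $k/q\to0$. Suppose that $\Delta/\big((k/q)\log(q/k)+B^{-1/2}\big)\to+\infty$ in probability. Then every median is at Kendall distance $o_{\mathbb P}(1)$ from an additive scoring function, and*
$$\mathrm{AUC}(\bar s)\ge\Phi\big(\Delta\sqrt{6q/k}\big)-o_{\mathbb P}(1).$$
*The constant 6 cannot be increased.*

This applies to threshold splits and to full-size bootstrap samples. Let $\mathrm{KS}_j$ be the Kolmogorov distance between $G_j$ and $H_j$.

**Corollary 3.3** *In case (a), suppose that $\liminf q^{-1/2}\sum_j\mathrm{KS}_j=c>0$. Use unpruned TREERANK with axis-parallel split trees, all depths and $k$ being fixed. Suppose that the first cut minimizes the cost-sensitive error over its candidate features. If $n$, $n^*$ and $B$ are all $\gg q$, then*
$$\mathrm{AUC}(\bar s)\ge\Phi\big(c\sqrt{3/(2k)}\big)-o_{\mathbb P}(1).$$

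## 4 MAIN RESULTS

We return to the algorithm of Section 2.2, tuned so that
$$\log^2q\ll n^*\ll q,\qquad B\gg q^2/n^*.\tag{3}$$
Let $\hat I_{j1},\dots,\hat I_{jK}$ be the bins of feature $j$, and let $\hat G,\hat H$ be the empirical class distributions. The linearized naive Bayes score is
$$\hat F(x)=\sum_{j,a}\hat\ell_j(a)\,\mathbb I\{x_j\in\hat I_{ja}\},\qquad\hat\ell_j(a)=K(\hat G_j-\hat H_j)(\hat I_{ja}).$$
Its population version is $F_K(x)=\sum_j\ell_j^K(x_j)$, where $\ell_j^K$ averages $\ell_j$ over $K$ equal intervals.

**Theorem 4.1** (THE LIMIT OF THE FOREST.) *Assume (H1)–(H3) and (3). Let $s$ be any median $\bar s$, or the mean rank $\bar r$. If $n/q\to\infty$, then*
$$\mathcal L(s,\hat F)\to0\quad\text{and}\quad\mathcal L(s,F_K)\to0\quad\text{in probability.}$$
*In case (a), the first convergence holds as soon as $\liminf n/q>0$.*

The limit does not depend on $D$, $L$, $q_0$ or $q_1$. Most splits are decided by noise, but the signal biases them slightly. The proof shows that this bias is linear in the marginal effects, with a strictly positive coefficient, and that aggregation removes everything else.

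**Theorem 4.2** (EXACT MINIMAX OPTIMALITY.) *Let $n/q\to\alpha\in(0,\infty]$, and put*
$$v=\frac{K-1}{\alpha\,p(1-p)},\qquad\Psi(\delta)=\Phi\left(\frac{\delta^2}{\sqrt{2(\delta^2+v)}}\right).$$

*(i) In case (a), assume (3) and $\sum_j\|\ell_j^K\|^2\to\delta_K^2>0$. Then $\mathrm{AUC}(\bar s)$ and $\mathrm{AUC}(\bar r)$ converge in probability to $\Psi(\delta_K)$.*

*(ii) In case (a), if $\sum_j\|\ell_j\|^2\to\delta^2$, then $\mathrm{AUC}^*\to\Phi(\delta/\sqrt2)$.*

*(iii) Let $\alpha<\infty$ and $\delta,\varepsilon>0$, and let $\hat s$ be any rule computed from the training sample. There is a sequence of distributions of type (a), with $\ell_j=\ell_j^K$ and $\sum_j\|\ell_j\|^2\to\delta^2$, along which*
$$\limsup\mathbb E\,\mathrm{AUC}(\hat s)\le\Psi(\delta)+\varepsilon .$$

When $n\gg q$, the only loss is therefore the binning loss $\delta-\delta_K$.

**Remark 2** (CLASSIFICATION FORESTS.) Take $K=2$, $D=1$ and $q_0=q$. Each tree is then a CART classifier with $q_1$ candidates per node and class-balanced leaf labels. The median orders the instances by their number of votes. Both theorems thus cover this form of RANDOM FOREST.

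**Remark 3** (WHAT IS LEARNED.) In case (b), $\sum_j\ell_j$ is the additive projection of $\eta$, up to an affine map. The forest therefore ignores interactions, although its trees can represent them. It does tolerate an unknown link. Suppose that $\eta=\psi(\sum_jf_j(x_j))$, with $\psi''$ bounded and centered terms $|f_j|\le Cq^{-1/2}$. Taylor's formula gives
$$p(1-p)\,\ell_j=\mathbb E\big[\psi'(\textstyle\sum_if_i)\big]f_j+O(1/q),$$
so the forest targets the correct index. In case (c), $F_K$ depends on the marginals only, and the forest does not correct for correlation.

## 5 CONCLUDING REMARKS

With many weak features, the gain of RANKING FOREST comes from adding up marginal effects, each barely visible to one tree. Small bootstrap samples give these effects their correct relative weights.

The results are asymptotic. Theorems 4.1 and 4.2 require binned features, fixed depths and $n^*\ll q$. For threshold splits with $n^*=n$, we prove the amplification bound of Corollary 3.3, but not optimality. Strongly dependent features, such as those of a factor model, are covered only by Theorem 3.1.

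## APPENDIX A: AVERAGING OVER RANDOM FEATURES

Constants may depend on $p$, on the fixed parameters and on the constants in (H1)–(H3). Under a product measure, the *components* of a function are the terms of its Hoeffding decomposition. The *order* of a component is the number of coordinates it involves. Part (ii) below is the usual variance drop inequality [21].

**Lemma A.1**

*(i) If $P$ is a random orthogonal projection and $f$ a random element of its range, then $\|\mathbb Ef\|^2\le\|\mathbb EP\|_{op}\,\mathbb E\|f\|^2$. This constant is the best possible.*

*(ii) For a product measure, $\theta_k\le k/q$. If $f_J$ depends only on $x_J$ and has no component of order 0 or 1, then $\|\mathbb Ef_J\|^2\le(k/q)^2\,\mathbb E\|f_J\|^2$.*

*(iii) With $d_H$ the Hellinger distance, $\theta_k(\mu)\le\max(\theta_k(G),\theta_k(H))+C\,\mathbb E_Jd_H^2(G_J,H_J)$.*

*Proof.* (i) With $\phi=\mathbb Ef$, we have $\|\phi\|^2=\mathbb E\langle P\phi,f\rangle$. Apply the Cauchy–Schwarz inequality. For optimality, take $f=P\phi$ with $\phi$ arbitrary.

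(ii) Conditioning on $X_J$ keeps the components indexed by subsets of $J$. A given set of size $d$ lies in $J$ with probability at most $(k/q)^d$. Now use (i).

(iii) For $f=\mathbb Ef_J$, write
$$\operatorname{Var}_\mu f=p\operatorname{Var}_Gf+(1-p)\operatorname{Var}_Hf+p(1-p)\Big(\int f\,d(G-H)\Big)^2.$$
Bound the first two terms by (i). For the third, use $(\int f_J\,d(G-H))^2\le Cd_H^2(G_J,H_J)\operatorname{Var}_\mu f_J$, and then Cauchy–Schwarz in $J$. Conclude by the optimality in (i). ∎

*Proof of Proposition 2.1.* In case (a), $d_H^2(G_J,H_J)\le C\sum_{j\in J}\|\ell_j\|^2$. So the lemma gives the bounds on $\theta_k(\mu)$ in cases (a) and (b).

In both cases, $G$ and $H$ have densities bounded in $L^2(dx)$. In case (a), their squared norms are at most $\exp\sum_j\|\ell_j\|^2$. The components of order 1 of $d(G-H)/dx$ are the $\ell_j$. The sum of its higher components indexed within $J$ has bounded norm, and its mean squared norm is $O(q^{-2})$. Together with (H1), this gives (H3).

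In case (c), write a centered class as $\Sigma^{1/2}Z$, with $Z$ standard normal. Conditioning on $X_J$ acts on the $d$-th Wiener chaos as $\Pi_J^{\otimes d}\le\Pi_J\otimes I$. Here $\Pi_J$ projects onto the span of the columns of $\Sigma^{1/2}$ indexed by $J$. Since
$$\Pi_J\le\lambda_{\min}^{-1}\,\Sigma^{1/2}\operatorname{diag}(\mathbb I_J)\Sigma^{1/2},$$
each class has $\theta_k\le(k/q)\lambda_{\max}/\lambda_{\min}$. Also $d_H^2(G_J,H_J)=O(1/q)$, which gives (H2) and the first part of (H3).

Condition (H1) follows from $|\ell_j|\le C|\log dG_j/dH_j|$. A first-order expansion in the means bounds the second norm in (H3) by $C(q^{-1/2}\|\Sigma_{JJ}-I\|+1/q)$. Finally, $\mathbb E_J\|\Sigma_{JJ}-I\|^2=O(1/q)$, because $\operatorname{tr}\Sigma^2=O(q)$. ∎

## APPENDIX B: THE RESPONSE OF A GREEDY TREE

Write $m=n^*$. Draw all the pools of a tree in advance, and let $k$ be their total size. If $q_0=q$, attach to each node of each split tree a random list of $q_1+L$ features. Its first $q_1$ unused entries serve as candidates, and we call the union of the lists of a split tree its pool. In both cases $k$ is fixed.

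With probability $1-O(1/q)$, the $k$ features are distinct. They then form a uniform $k$-tuple, and the tree results from a fixed randomized procedure applied to data in $[K]^k\times\{0,1\}$, where $[K]=\{1,\dots,K\}$. Labels are now coded as $y\in\{0,1\}$. When $q_0=q$, the random allocation of a pool to the lists is part of this procedure.

The procedure has two properties. Different ranking nodes use disjoint coordinates. It is also *equivariant*: permuting the $K$ values of a coordinate in the data permutes them in the output, in distribution.

Let $U$ be uniform on $[K]^k$. Let $W$ be white noise for $U$, that is, the centered Gaussian process with $\mathbb E\,W(f)W(f')=\int ff'\,dU$. We identify sets with their indicators.

### B.1 The Tree Grown on Noise

Let $\mathbb P_0$ be the law of $m$ independent points $(z_i,y_i)$ from $U\otimes\mathrm{Bernoulli}(\bar p)$. Let $m\to\infty$ and $\bar p\to p$. The processes
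$$\frac{\sum_i(y_i-\bar p)f(z_i)}{\sqrt{m\bar p(1-\bar p)}}\qquad\text{and}\qquad\frac1{\sqrt m}\sum_i\Big(f(z_i)-\int f\,dU\Big)$$
converge jointly to $W$ and to a Gaussian process $W'$ independent of $W$.

Consider a ranking cell $\mathcal C$ and a box $Q$ of its split tree. Let $Q_1,\dots,Q_K$ be the parts of $Q$ along a candidate. After rescaling by a factor common to all candidates, the Gini decrease converges to
$$\sum_a\big(W(\mathcal C\cap Q_a)-W(\mathcal C\cap Q)/K\big)^2 .\tag{4}$$
Entropy and class-weighted Gini give the same limit, by a second-order expansion. In the limit, a leaf $Q$ goes to the higher child when
$$W^{\mathcal C}(Q):=\frac{W(\mathcal C\cap Q)-U(Q)W(\mathcal C)}{\sqrt{U(\mathcal C)}}>0.\tag{5}$$

There are finitely many such comparisons, and almost surely none is an equality. So the tree converges in distribution, jointly with the two processes, to the tree $T$ built from $W$ by (4) and (5). Define
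$$r_T(z)=\int\sigma_T(z,z')\,U(dz'),\qquad\mathcal Rh(z)=\sqrt{p(1-p)}\;\mathbb E[r_T(z)W(h)].$$

**Lemma B.1** (POSITIVE RESPONSE.) *The map $\mathcal R$ preserves each Hoeffding subspace. It multiplies the centered functions of coordinate $l$ by a scalar $\kappa_l$, and $\kappa=\sum_l\kappa_l>0$.*

*Proof.* By equivariance, $\mathcal R$ commutes with the permutations of the values of each coordinate. It therefore commutes with averaging over a coordinate, and preserves the Hoeffding subspaces. A $K\times K$ matrix that commutes with all permutations is scalar on the space $V$ of vectors with zero sum. This gives the $\kappa_l$.

Let $e_{l,a}(z)=\mathbb I\{z_l=a\}-1/K$, and let $Z\sim U$ be independent of everything else. Then $\kappa$ is a positive multiple of
$$\sum_l\mathbb E[r_T(Z)\,W(e_{l,Z_l})].\tag{6}$$

*Reduction to the root.* Write the higher child of an inner cell $\mathcal C$ as $\mathcal C\cap A_{\mathcal C}$, where $A_{\mathcal C}$ involves only the pool of that node. Sorting pairs by the node that separates them gives
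$$r_T=\sum_{\mathcal C}U(\mathcal C)\,\mathbb I_{\mathcal C}\,\big(\mathbb I_{A_{\mathcal C}}-U(A_{\mathcal C})\big).$$
Insert this in (6) and integrate over $Z$. The term indexed by $(\mathcal C,l)$ vanishes unless $l$ is in the pool of $\mathcal C$. In that case it equals $U(\mathcal C)^2\,\mathbb E_Z[\mathbb I_{A_{\mathcal C}}(Z)W(e_{l,Z_l})]$.

Given the decisions of the ancestors, $W^{\mathcal C}$ is white noise on the pool, centered to have total mass zero. Indeed, its test functions are orthogonal to all functions of the ancestors' coordinates. Moreover,
$$W(e_{l,a})=\sqrt{U(\mathcal C)}\,W^{\mathcal C}(e_{l,a})+W(\mathbb I_{\mathcal C^c}e_{l,a}),$$
and the last term is centered and independent of $A_{\mathcal C}$. So (6) equals $\gamma\,\mathbb E\sum_{\mathcal C}U(\mathcal C)^{5/2}$, where
$$\gamma=\sum_l\mathbb E[\mathbb I_A(Z)W(e_{l,Z_l})],$$
$A$ is the higher child of the root, and $l$ ranges over the root's pool. It remains to prove that $\gamma>0$.

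*Conditioning on the gains.* Fix $Z=z$ and a sequence $l_1,\dots,l_L$ of distinct coordinates. Let $Q^t$ be the box of points that agree with $z$ on $l_1,\dots,l_t$. For $0\le t<L$ and $l\notin\{l_1,\dots,l_t\}$, put
$$\Gamma_{t,l}=\big(W(\mathbb I_{Q^t}e_{l,a})\big)_{a\le K}\in V .$$
The families $(\Gamma_{t,l})_t$ are independent for different $l$. To see this, take $t\le t'$ and $l\ne l'$. In the product $\mathbb I_{Q^t}e_{l,a}\mathbb I_{Q^{t'}}e_{l',a'}$, coordinate $l'$ occurs only in the last factor, which is centered.

Within a family, the covariance of $\Gamma_{t,l}$ and $\Gamma_{t',l}$ is $K^{-1-\max(t,t')}I_V$. So $\Gamma_{t,l}$ is $\Gamma_{t+1,l}$ plus an isotropic Gaussian vector independent of the later terms.

Let $\mathcal N$ be generated by all the norms $|\Gamma_{t,l}|$ and the candidate draws. By (4), the event that the branch of $z$ uses $l_1,\dots,l_L$ belongs to $\mathcal N$. Given $\mathcal N$, the families remain independent. The directions $u_t$ within a family have a density on a product of spheres proportional to
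$$\prod_t\exp(\beta_t\langle u_t,u_{t+1}\rangle),\qquad\beta_t>0 .$$
This is a ferromagnetic chain, and we use the simplest form of Griffiths' positivity [22]. On the sphere, a density proportional to $\exp(\beta\langle\cdot,u\rangle)$ has mean a positive multiple of $u$, and its normalizing constant does not depend on $u$. Integrate $u_0,u_1,\dots$ in turn. We find that the last direction is uniform, and that
$$\mathbb E[\Gamma_{0,l_t}\mid\mathcal N,\Gamma_{t-1,l_t}]=c_t\,\Gamma_{t-1,l_t},$$
where $c_t>0$ is $\mathcal N$-measurable.

*Conclusion.* Let $\zeta_t$ be the entry of $\Gamma_{t-1,l_t}$ indexed by $z_{l_t}$. Given $\mathcal N$, the $\zeta_t$ are independent, symmetric and almost surely nonzero. Since $W(Q^t)=W(Q^{t-1})/K+\zeta_t$, the statistic (5) of the leaf $Q^L$ is $\Xi=\sum_tK^{t-L}\zeta_t$. Coordinates outside the branch contribute zero. On the event considered, the conditional contribution to $\gamma$ is therefore
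$$\sum_tc_t\,\mathbb E[\mathbb I\{\Xi>0\}\zeta_t\mid\mathcal N].$$
Each expectation is nonnegative, because the indicator is nondecreasing in $\zeta_t$. Their combination with weights $K^{t-L}$ is $\mathbb E[\Xi_+\mid\mathcal N]>0$, so at least one is positive. Summing over the branches gives $\gamma>0$. ∎

### B.2 Linearization

Consider a law on $[K]^k\times\{0,1\}$ with label probability $\bar p$. Its density with respect to $U\otimes\mathrm{Bernoulli}(\bar p)$ is
$$1+u(z,y),\qquad u(z,y)=g(z)+(y-\bar p)h(z).$$
Here $1+g$ is the density of the features, and $h$ is the difference of the class densities. Let $w_m$ be the expectation of $\sigma_S$ for a tree $S$ grown on $m$ independent points from this law.

**Lemma B.2** *Along any sequence with $m\to\infty$, $\bar p\to p$ and $\sqrt m\|h\|\to0$,*
$$w_m=\sqrt{mp(1-p)}\;\mathbb E[\sigma_TW(h)]+o\big(\sqrt m(\|g\|+\|h\|)\big).$$

*Proof.* Exchanging the values $z_l$ and $z'_l$ in every coordinate shows that $\mathbb E_0\sigma_S(z,z')=0$. Hence $\mathbb E\sigma_T=0$ as well. We have $w_m=\mathbb E_0[\sigma_S\Lambda]$, where $\Lambda=\prod_i(1+u(z_i,y_i))$. By passing to subsequences, assume that $\sqrt m(\|g\|+\|h\|)\to c\in[0,\infty]$.

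If $c=\infty$, the claim holds because $w_m$ and the main term are bounded.

If $0<c<\infty$, assume also that $\sqrt m\,g\to g_\infty$. Then $\Lambda$ is bounded in $L^2$. It converges, jointly with the tree, to $\exp(W'(g_\infty)-\|g_\infty\|^2/2)$, which is independent of $T$. So $w_m\to0$, as does the main term.

If $c=0$, orthogonality gives
$$\mathbb E_0\Big(\Lambda-1-\sum_iu(z_i,y_i)\Big)^2=(1+\|u\|^2)^m-1-m\|u\|^2=O(m^2\|u\|^4).$$
Thus $w_m=\mathbb E_0[\sigma_S\sum_iu(z_i,y_i)]+O(m\|u\|^2)$. After division by $\sqrt m$, the first term is linear in $(g,h)$ on a fixed finite-dimensional space. Its coefficients converge, by Section B.1 and boundedness in $L^2$. Those of $g$ tend to zero, since $W'$ is independent of $T$. Those of $h$ give the stated term. ∎

## APPENDIX C: TECHNICAL PROOFS

We use two consequences of [23, Theorem 2.14.1]. Let $P_N$ be the empirical measure of $N$ independent points with law $P$, and take a VC class of sets. Then $\mathbb E\sup|P_N-P|^4\le C/N^2$. If all the sets lie in one set of probability $\pi$, then $\mathbb E\sup|P_N-P|^2\le C\pi/N$. The constant depends only on the VC dimension.

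### C.1 Proof of Theorem 3.1

Let $r_S(x)=\int\sigma_S(x,x')\mu(dx')$. By antisymmetry, $\int r_S\,d(G-H)=2\mathrm{AUC}(S)-1$. Breaking ties at random shows that $r_S(X)$ is a conditional expectation of a uniform variable on $[-1,1]$. Its variance is thus at most $1/3$, and Lemma A.1(i) gives $\operatorname{Var}r\le\theta/3$.

Let $w=\mathbb E\sigma_S$ and $c(x,x')=w(x,x')-r(x)+r(x')$. Then $c=\mathbb Ec_S$, where $c_S$ is $\sigma_S$ centered in each argument. As an integral operator, $c_S$ has norm at most 1 and equals $P_Sc_SP_S$. Hence
$$|\langle f,cf'\rangle|\le\mathbb E\,\|P_Sf\|\|P_Sf'\|\le\theta\|f\|\|f'\|.\tag{7}$$

Fix any scoring function $s$. Break its ties with an auxiliary uniform coordinate. This changes neither $\mathbb E[c\sigma_s]$ nor (7). For each $t$, cut the resulting order into $2^t$ consecutive blocks of equal mass.

The pairs first separated at level $t$ lie in $2^{t-1}$ pairs of sibling blocks. By (7), they contribute at most $2^{t-1}\cdot2\theta2^{-t}=\theta$ to $|\mathbb E[c\sigma_s]|$. The pairs still together at level $\lceil\log_2(1/\theta)\rceil$ contribute at most $3\theta$, because $|c|\le3$. Therefore
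$$\sup_s|\mathbb E[c\sigma_s]|\le\theta\log_2(16/\theta).\tag{8}$$

Let $w_B=B^{-1}\sum_b\sigma_{S_b}$. For a strict ordering $s$ of the cells, $B^{-1}\sum_bd_\tau(s,S_b)$ equals a constant minus $\frac12\mathbb E[w_B\sigma_s]$. So $\bar s$ maximizes $\mathbb E[w_B\sigma_s]$ among these orderings.

It also maximizes this quantity among all scoring functions. Indeed, given $s$, draw one point from $\mu$ conditioned on each cell of positive mass. Order the cells by the scores of these points, breaking ties at random. The expected objective of this ordering equals that of $s$.

Thus $\mathbb E[w_B(\sigma_r-\sigma_{\bar s})]\le0$, and (8) gives
$$\mathcal L(\bar s,r)\le2\theta\log_2(16/\theta)+2\|w_B-w\|_{L^1(\mu\otimes\mu)}.$$
The last norm has expectation at most $B^{-1/2}$. ∎

### C.2 Proofs of Theorem 3.2 and Corollary 3.3

Put $\vartheta=k/q$, and take components with respect to Lebesgue measure. Define $r^0$ like $r$, with $X'$ uniform on the cube. Let $b=\sum_jb_j(x_j)$ be its part of order 1. Trees that do not draw $j$ contribute nothing to $b_j$, so $|b_j|\le\vartheta$. Lemma A.1 gives
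$$\|b\|^2\le\vartheta/3,\qquad\|r^0-b\|\le\vartheta .$$

The densities of $G$, $H$ and $\mu$ are bounded in $L^2$, and that of $\mu$ has no component of order 1. Hence $\|r-r^0\|_\infty\le\mathbb E_J\|d\mu_J/dx_J-1\|=O(\vartheta)$. It follows that $r-b$ is $O(\vartheta)$ in $L^1(G)$ and in $L^1(H)$. By Theorem 3.1,
$$\sum_j\langle b_j,\ell_j\rangle=\int b\,d(G-H)=2\Delta+O(\vartheta).$$
In particular, $\|b\|\gg\vartheta\log(1/\vartheta)+B^{-1/2}$. Since $\theta\le C\vartheta$, Theorem 3.1 and (1) give $\mathcal L(\bar s,b)=o_{\mathbb P}(\|b\|)$.

Under either class, $b(X)$ is a sum of independent terms bounded by $\vartheta=o(\|b\|)$. Its variance is $\|b\|^2+O(\vartheta\|b\|)$. The central limit theorem and (2) give $d_\tau(\bar s,b)\to0$ in probability, and
$$\mathrm{AUC}(\bar s)=\Phi\big(\sqrt2\,\Delta/\|b\|\big)+o_{\mathbb P}(1).$$
The bound follows from $\|b\|^2\le\vartheta/3$.

For sharpness, take $k=1$ and $\ell_j(x_j)=\delta\sqrt{3/q}\,(2x_j-1)$. Let $S$ be an increasingly fine quantization of a random coordinate. Then $\Delta\sqrt{6q}\to\delta/\sqrt2$, so the bound tends to the limit of $\mathrm{AUC}^*$ given by Theorem 4.2(ii).

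For the corollary, evaluate the tree on its bootstrap sample. After the first cut, its AUC exceeds $1/2$ by at least half the empirical Kolmogorov distance of any candidate. Later cuts cannot decrease this AUC, since leaves are assigned so as to maximize it.

The cells are unions of boundedly many boxes in the $k$ features drawn. So the true and empirical AUCs differ by $O(n^{-1/2}+(n^*)^{-1/2})$ in $L^1$, and so do the Kolmogorov distances. Hence $\Delta\ge(2q)^{-1}\sum_j\mathrm{KS}_j-o_{\mathbb P}(q^{-1/2})$, and the theorem applies. ∎

### C.3 Proof of Theorem 4.1

Throughout, $q=O(n)$. Let $J=(j_1,\dots,j_k)$ be a uniform tuple of distinct features. The symbol $\mathbb E_J$ holds the training sample fixed. The bootstrap points, restricted to $J$ and binned, are independent draws from an empirical law. Let $(\hat p,g_J,h_J)$ be its parameters, as in Section B.2. The part of order 1 of $h_J$ is exactly $\sum_l\hat\ell_{j_l}(z_l)$. Denote the remainder by $h_J^{\ge2}$, and the law of the bins of $X_J$ by $\nu_J$.

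*Step 1: size of the perturbations.* Let $\xi_J$ be $|\hat p-p|+1/n$ plus the largest deviation of $\hat G_J$ from $G_J$, or of $\hat H_J$ from $H_J$, over boxes. Then $\mathbb E\xi_J^4=O(n^{-2})$. The bins of the features in $J$ have length $1/K+O(\xi_J)$.

The $\mu$-probability of a box differs from the product of its side lengths by a telescoping sum of covariances. Each covariance is between a bin indicator of $X_{j_l}$ and an indicator involving $X_{j_1},\dots,X_{j_{l-1}}$. Given $j_l$, the earlier indices are uniform, conditioned on an event of probability at least $1/2$. So the mean square of each covariance is at most $2\theta_k(\mu)$. With (H2) and (H3), we obtain
$$\mathbb E_J\|\nu_J-U\|_{TV}^2+\mathbb E_J\|g_J\|^2=O_{\mathbb P}(1/q),\qquad\mathbb E_J\|h_J\|^4=O_{\mathbb P}(q^{-2}).\tag{9}$$
The binned version of $\sum_{j\in J}\ell_j\,dx_J$ is additive up to $O(\xi_J)$. So (H3) also gives
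$$\mathbb E_J\|h_J^{\ge2}\|^2=o(1/q)+O_{\mathbb P}(1/n).\tag{10}$$

*Step 2: linearization.* Let $r_J$ be the expected rank function given $J$, computed with respect to either $\nu_J$ or $U$. We claim that
$$r_J=\sqrt m\,\mathcal Rh_J+e_J,\qquad\mathbb E_J\|e_J\|_\infty^2=o_{\mathbb P}(m/q).\tag{11}$$
Put $\epsilon=(m/q)^{1/8}$, which tends to 0. Lemma B.2 holds along every sequence, and hence uniformly over the tuples with $\sqrt m\|h_J\|\le\epsilon$. By (9), these tuples contribute $o_{\mathbb P}(m/q)$.

For the other tuples, the error is at most $1+C\sqrt m\|h_J\|\le Cm\|h_J\|^2/\epsilon^2$. They contribute $O_{\mathbb P}(m^2q^{-2}\epsilon^{-4})=o_{\mathbb P}(m/q)$.

Finally, replacing $\nu_J$ by $U$ in the linear term costs at most $C\sqrt m\|h_J\|\|\nu_J-U\|_{TV}$. By (9), its mean square is $O_{\mathbb P}(mq^{-3/2})$. This proves (11).

*Step 3: averaging.* Repeated features have probability $O(1/q)$. Lemma B.1 and (11) therefore give
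$$r=\kappa\frac{\sqrt m}q\,\hat F+\sqrt m\,\mathbb E_J\mathcal Rh_J^{\ge2}+\mathbb E_Je_J+O(1/q).$$
By Lemma A.1(i) and (H2), $\operatorname{Var}_\mu(\mathbb E_Je_J)=o_{\mathbb P}(m/q^2)$. If $n\gg q$, the same lemma and (10) give the same bound for the variance of the second term.

In case (a), use Lemma A.1(ii) under $U$ instead. It gives $\|\mathbb E_J\mathcal Rh_J^{\ge2}\|_{L^2(U)}=O_{\mathbb P}(q^{-3/2})$. Each binned class distribution is a product measure, and its density with respect to $U$ has squared norm at most
$$\exp\Big(C\sum_j\Big(\|\ell_j\|^2+\sum_a\big(|\hat I_{ja}|-1/K\big)^2\Big)\Big)=O_{\mathbb P}(1).$$
So the bound $O_{\mathbb P}(q^{-3/2})$ also holds in $L^1(\mu)$.

In both situations, up to an additive constant,
$$\Big\|r-\kappa\frac{\sqrt m}q\hat F\Big\|_{L^1(\mu)}=o_{\mathbb P}\Big(\frac{\sqrt m}q\Big).\tag{12}$$
Theorem 3.1, (H2) and (3) give $\mathcal L(\bar s,r)=o_{\mathbb P}(\sqrt m/q)$. As $\kappa>0$, inequality (1) yields $\mathcal L(\bar s,\hat F)\to0$.

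Relation (12) also holds for ranks computed under $U$. The rule $\bar r$ is within $O_{\mathbb P}(B^{-1/2})$ of its conditional expectation in $L^1(\mu)$. Since $\mathcal L(\bar r,\bar r)=0$, inequality (1) yields $\mathcal L(\bar r,\hat F)\to0$.

*Step 4: empirical bins.* Define $\tilde\ell_j$ like $\hat\ell_j$, using the $K$ equal intervals. Regard $\hat\ell_j$, $\tilde\ell_j$ and $\ell_j^K$ as functions on $[K]$ with the uniform measure.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, every cut point is within $\rho=n^{-1/4}$ of its population value. On this event,
$$\|\hat\ell_j-\tilde\ell_j\|\le C(\sqrt\rho\,\|\ell_j\|+\omega_j),$$
where $\omega_j$ is the largest empirical deviation, in either class, over the intervals within $\rho$ of a population cut. Given the labels, with class sizes $n_\pm$, we have $\mathbb E\omega_j^2\le C(\rho+\|\ell_j\|)/\min(n_+,n_-)$. Hence
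$$\sum_j\|\hat\ell_j-\tilde\ell_j\|^2\to0\quad\text{in probability.}\tag{13}$$

Also $\sum_j\|\tilde\ell_j-\ell_j^K\|^2=O_{\mathbb P}(q/n)$. If $n\gg q$, it follows that $\hat F-F_K=\sum_jf_j(x_j)$, with $\sum_j\|f_j\|^2\to0$ in probability. By Lemma A.1(i),
$$\operatorname{Var}_\mu(\hat F-F_K)\le q\,\theta_1(\mu)\sum_j\|f_j\|^2\to0 .$$
Inequality (1) completes the proof. ∎

### C.4 Proof of Theorem 4.2

(i) Given the labels, the errors $\tilde\ell_j-\ell_j^K$ are independent and centered. Their second moments are $(K-1+o(1))(1/n_++1/n_-)$, uniformly in $j$. Their fourth moments are $O(n_+^{-2}+n_-^{-2})$. Chebyshev's inequality and (13) give, in probability,
$$\sum_j\|\hat\ell_j\|^2\to\delta_K^2+v,\qquad\sum_j\langle\hat\ell_j,\ell_j^K\rangle\to\delta_K^2,\qquad\max_j\|\hat\ell_j\|\to0 .$$

Under both classes, the bin probabilities tend to $1/K$ uniformly. Moreover,
$$K\int_{\hat I_{ja}}\ell_j=\ell_j^K(a)+O(\sqrt\rho\,\|\ell_j\|).$$
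Given the sample, $\hat F(X)$ is thus a sum of small independent terms under each class. Its variance tends to $\delta_K^2+v$, and the difference between the class means tends to $\delta_K^2$.

The central limit theorem gives $\mathrm{AUC}(\hat F)\to\Psi(\delta_K)$. It also gives $\mathbb P\{|\hat F(X)-\hat F(X')|\le t\}\le Ct+o_{\mathbb P}(1)$. Conclude by Theorem 4.1 and (2).

(ii) If $\delta=0$, then $d_H(G,H)\to0$ and the claim follows. Otherwise, let $F=\sum_j\ell_j(x_j)$. Under Lebesgue measure, (H1) implies that $F$ converges in distribution to $N(0,\delta^2)$. It also implies $\max_j|\ell_j|\to0$ and $\sum_j\ell_j^2\to\delta^2$ in probability. Therefore
$$\log\frac{dG}{dx}=(1-p)F-\frac{(1-p)^2\delta^2}2+o_{\mathbb P}(1),\qquad\log\frac{dH}{dx}=-pF-\frac{p^2\delta^2}2+o_{\mathbb P}(1).$$
By Le Cam's third lemma, $F$ has limit $N((1-p)\delta^2,\delta^2)$ under $G$ and $N(-p\delta^2,\delta^2)$ under $H$. The optimal score $\log dG/dH$ equals $F$ plus a constant, up to $o_{\mathbb P}(1)$ under both classes. This proves the claim.

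(iii) Let $\phi_1,\dots,\phi_{K-1}$ be an orthonormal basis of the centered functions that are constant on the $K$ intervals. Take the prior
$$\ell_j=q^{-1/2}\sum_it_{ji}\phi_i ,$$
where the $t_{ji}$ are independent and centered, with variance $\delta^2/(K-1)$. Give them a common smooth, compactly supported density, with Fisher information at most $(1+\varepsilon')(K-1)/\delta^2$. A smoothly truncated Gaussian has these properties.

Under this prior, (H1) holds uniformly, and $|\sum_j\|\ell_j\|^2-\delta^2|\le q^{-1/4}$ with probability tending to one. So it suffices to bound the expected AUC under the prior.

The likelihood factorizes over $j$, so the $\ell_j$ remain independent given the sample. Let $\bar\ell_j$ be their posterior means. The Fisher information of the sample about one $t_{ji}$ is $(n/q)\,p(1-p)(1+o(1))$, uniformly in the parameters.

The van Trees inequality [24] bounds the Bayes mean squared error from below by the reciprocal of the sum of the prior information and the mean sample information. Apply it to each $t_{ji}$, conditionally on the others. We get
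$$\mathbb E\sum_j\|\bar\ell_j\|^2\le\delta^2-\Big(\frac{1+\varepsilon'}{\delta^2}+\frac1v\Big)^{-1}+o(1).\tag{14}$$
As $\varepsilon'\to0$, the constant on the right tends to $\delta^4/(\delta^2+v)$.

Given the sample, a new positive point and a new negative point have joint density
$$\prod_j\mathbb E\big[(1+(1-p)\ell_j(x_j))(1-p\ell_j(x'_j))\mid\text{sample}\big].$$
Each factor is bounded below, and changes by $O(1/q)$ when $\ell_j$ is replaced by $\bar\ell_j$. The squared Hellinger distance between the two products is therefore $O(1/q)$. So the posterior mean of $\mathrm{AUC}(\hat s)$ is at most the optimal AUC of the model $(\bar\ell_j)$, plus $o(1)$.

Part (ii) holds along every sequence, and hence uniformly over these models. That optimal AUC is thus
$$\Phi\Big(\sqrt{\textstyle\sum_j\|\bar\ell_j\|^2/2}\Big)+o(1).$$
The map $x\mapsto\Phi(\sqrt{x/2})$ is increasing and concave. Jensen's inequality and (14), with $\varepsilon'$ small, finish the proof. ∎
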